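# Mean-centered Lévy processes and the limits of the Brownian variance identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean-centered Wiener process and the Brownian bridge have identically distributed $L^2[0,1]$ norms. We prove that this identity characterizes the multiples of the Wiener process among Lévy processes. No moment is required; we assume only that the mean is zero if it exists. The same holds for Lévy sheets on $[0,1]^d$. If there are jumps and all moments are finite, the $r$-th roots of the ratios of the $r$-th moments of the two squared norms have upper limit at least $(4/3)^d$, and this constant is attained. Under moment conditions, we obtain similar results for the weighted identities, and for $L^p$ norms with $1<p<\infty$.

## 1. Introduction and results

### 1.1. Mean-centered Lévy processes

Let $\{X(t):t\ge0\}$ be a real Lévy process with Lévy measure $\nu$. For $t\in[0,1]$, put

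$$X_M(t)=X(t)-\int_0^1X(u)\,du\quad\text{and}\quad X_*(t)=X(t)-tX(1).$$

When $X$ is a standard Wiener process $W$, these are the mean-centered Wiener process $W_0$ and the Brownian bridge $B$. Their Karhunen-Loève [KL] expansions are (see Deheuvels [2])

$$W_0(t)\stackrel{\rm law}{=}\sum_{j\ge1}\omega_j\frac{\sqrt2\cos(j\pi t)}{j\pi},\qquad B(t)\stackrel{\rm law}{=}\sum_{j\ge1}\omega_j\frac{\sqrt2\sin(j\pi t)}{j\pi},\tag{1.1}$$

with independent $N(0,1)$ variables $\omega_j$. The eigenvalues agree, so $X=W$ satisfies

$$\int_0^1X_M^2(t)\,dt\stackrel{\rm law}{=}\int_0^1X_*^2(t)\,dt.\tag{1.2}$$

Donati-Martin and Yor [5] derived (1.2) from a Fubini theorem. It has been extended to the Brownian sheet and to weighted processes in [3, 9, 2]. Both sides make sense for every Lévy process, and we ask whether the Wiener process can be replaced by another one.

**Theorem 1.1.** *Let $X$ be a Lévy process such that*

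$$EX(1)=0\quad\text{whenever}\quad E|X(1)|<\infty.\tag{H}$$

*Then (1.2) holds if and only if $X\stackrel{\rm law}{=}\sigma W$ for some $\sigma\ge0$.*

The proof is given in Section 2.4.

**Remark 1.1.** (1) Condition (H) holds for all symmetric and all non-integrable Lévy processes. It may be replaced by finiteness of the variance. Our proof leaves one case undecided: a nonzero mean, an infinite variance, and finite moments of all orders below 2.

(2) Neither independence nor stationarity of the increments can be dropped. The identity holds for $RW$, with $R$ random and independent of $W$. It also holds for $\xi\mathbf 1\{t\ge u_0\}$, with $\xi$ arbitrary and $u_0(1-u_0)=1/6$.

(3) If $EX(1)=0$ and $EX^4(1)<\infty$, the two sides of (1.2) always have the same mean and the same variance (see (2.12)–(2.13)).

The closest earlier work known to us is that of Donati-Martin, Song and Yor [4]. Their Fubini theorem gives the analogue of (1.2) in $L^p$ for symmetric $p$-stable processes, and they study the converse question for the identity between matrices and their transposes. Theorem 1.1 assumes a single identity between two real random variables.

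Characterizations by identically distributed *linear* forms go back to Marcinkiewicz and Linnik (see Ch. 2 in [7]); versions for stochastic integrals are surveyed in [10]. Wang [13] characterizes certain square-integrable Lévy processes by the regression of a double integral on a single one. From Linnik we borrow the idea that the zeros of a Mellin transform restrict the possible tails. The quadratic forms in (1.2) do not lead to a linear equation for the characteristic exponent, so we combine this idea with the single-large-jump principle (compare [11]). Light tails are treated on the scale $r/\log r$ of Poisson moments (compare [6]).

Section 1.2 deals with sheets and gives a sharp lower bound on the failure of (1.2). Sections 1.3 and 1.4 concern weights and $L^p$ norms. All proofs are in Section 2.

### 1.2. Lévy sheets and a lower bound

Let $d\ge1$. A *Lévy sheet* is a process $\mathbf X(\mathbf t)=\mathbf X([0,t_1]\times\dots\times[0,t_d])$, where $\mathbf X(\cdot)$ is an independently scattered random measure with $Ee^{i\xi\mathbf X(A)}=e^{-|A|\psi(\xi)}$, and $\psi$ is a Lévy exponent with Lévy measure $\nu$. We use the càdlàg version (see [1]), and write $X(1)$ for $\mathbf X(1,\dots,1)$. Let $\mathbf X_M$ and $\mathbf X_*$ be obtained by applying the operations $X\mapsto X_M$ and $X\mapsto X_*$ in each coordinate, and set

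$$Q_M=\int_{[0,1]^d}\mathbf X_M^2(\mathbf t)\,d\mathbf t,\qquad Q_*=\int_{[0,1]^d}\mathbf X_*^2(\mathbf t)\,d\mathbf t.$$

For the Brownian sheet $\mathbf W$, both processes have the KL eigenvalues $\prod_i(j_i\pi)^{-2}$ (see Theorem 1.4 in [2], and [3]). Hence $Q_M\stackrel{\rm law}{=}Q_*$ in this case.

**Theorem 1.2.** *Let $\mathbf X$ be a Lévy sheet which satisfies (H) or has finite variance. Then $Q_M\stackrel{\rm law}{=}Q_*$ if and only if $\mathbf X\stackrel{\rm law}{=}\sigma\mathbf W$ for some $\sigma\ge0$.*

**Theorem 1.3.** *If $\nu\neq0$ and $X(1)$ has moments of all orders, then*

$$\limsup_{r\to\infty}\Big\{\frac{EQ_*^r}{EQ_M^r}\Big\}^{1/r}\ge\Big(\frac43\Big)^d.\tag{1.3}$$

*If, moreover, $\nu$ is symmetric, the limit exists and equals $(4/3)^d$.*

The ratio in (1.3) equals 1 for $\mathbf W$. Thus the full gap appears as soon as jumps are added, however small and rare they are.

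### 1.3. Weighted processes ($d=1$)

Let $F$ be the distribution function of a probability measure on $[0,1]$ which charges $(0,1)$. Consider the identity

$$\int_0^1\Big\{X(F(t))-\int_0^1X(F(u))\,du\Big\}^2dt\stackrel{\rm law}{=}\int X_*^2(t)\,dF(t).\tag{1.4}$$

It holds for $X=W$. The choice $F(t)=t^{1+2\gamma}$, $\gamma>-\frac12$, gives the identity (1.47) of [2] between the weighted mean-centered Wiener process and $t^\gamma B(t)$. Define

$$\rho(F)=\frac{\max\big\{\int_{(0,1)}t^2\,dF(t),\ \int_{(0,1)}(1-t)^2\,dF(t)\big\}}{\max\{t(1-t):t\in\operatorname{supp}dF\}}.$$

**Theorem 1.4.** (i) *Theorem 1.3 holds for the two sides of (1.4), with $\rho(F)$ in place of $(4/3)^d$.*

(ii) *If $\rho(F)>1$, there is a finite $q_F$ such that, among Lévy processes with $E|X(1)|^{q_F}<\infty$, only the multiples of $W$ satisfy (1.4).*

(iii) *If $F$ has no atom at 0 or 1, then $\rho(F)\ge1+\int(2t-1)^2dF(t)$. So (ii) applies to every such $F$ except the point mass at $\frac12$. For that point mass, every symmetric Lévy process satisfies (1.4).*

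**Remark 1.2.** (1) For the weights of [2],

$$\rho(F)=\frac4{3+2\gamma}\max\Big\{1+2\gamma,\frac1{1+\gamma}\Big\}\ge\frac43,$$

with equality only at $\gamma=0$.

(2) The moment condition in (ii) cannot be removed in general. Let $dF=\frac14\delta_0+\frac34\delta_{1/4}$, so that $\rho(F)=\frac94$. The two sides of (1.4) are

$$\tfrac3{16}\{X(1)-X(\tfrac14)\}^2\quad\text{and}\quad\tfrac34\big\{\tfrac34X(\tfrac14)-\tfrac14(X(1)-X(\tfrac14))\big\}^2.$$

For the symmetric Cauchy process, both have the law of $\frac{27}{256}X^2(1)$. We do not know whether the moment condition is needed for the weights $t^{1+2\gamma}$ with $\gamma\ne0$.

### 1.4. Other norms ($d=1$)

**Theorem 1.5.** *For each $1<p<\infty$ there is a finite $q_p\geq1$ with the following property. Let $X\not\equiv0$ be a Lévy process with $E|X(1)|^{q_p}<\infty$ and $EX(1)=0$. Then*

$$\int_0^1|X_M(t)|^pdt\stackrel{\rm law}{=}\int_0^1|X_*(t)|^pdt\tag{1.5}$$

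*if and only if $p=2$ and $X$ is a multiple of $W$.*

For $1<p<2$, the symmetric $p$-stable process satisfies (1.5), by [4]. So here again a moment condition is needed.

## 2. Proofs

### 2.1. Kernels

Let $S=[0,1]^d$. By a *kernel* we mean a measurable function $k(u,t)$ on $S\times S$ with $|k|\le1$, together with a space $L^p(\mu)$, where $\mu$ is a probability measure on $S$. We regard $k(u)=k(u,\cdot)$ as an element of $L^p(\mu)$, whose norm is written $\|\cdot\|$. We set

$$Y_k=\int_Sk(u)\,\mathbf X(du),\qquad\kappa_k=\operatorname*{ess\,sup}_u\|k(u)\|,\qquad[Y]_r=(E\|Y\|^r)^{1/r}.$$

All our kernels have $\kappa_k>0$. The processes $\mathbf X_M$ and $\mathbf X_*$ correspond to

$$k_M(u,t)=\prod_{i=1}^d\big(\mathbf 1\{u_i\le t_i\}-1+u_i\big),\qquad k_*(u,t)=\prod_{i=1}^d\big(\mathbf 1\{u_i\le t_i\}-t_i\big).$$

In $L^2(d\mathbf t)$, with $v(x)=x(1-x)$, we have

$$\|k_M(u)\|^2=\prod_{i=1}^dv(u_i),\qquad\|k_*(u)\|^2=\prod_{i=1}^d\big(\tfrac13-v(u_i)\big).\tag{2.1}$$

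For $\delta>0$, the Lévy-Itô decomposition gives

$$Y_k=Y_k^\delta+\sum_{i=1}^NJ_i\,k(U_i).\tag{2.2}$$

Here $N$ is Poisson with mean $\theta=\nu(|y|>\delta)$, the $J_i$ have law $\theta^{-1}\nu$ restricted to $\{|y|>\delta\}$, and the $U_i$ are uniform on $S$. The term $Y_k^\delta$ comes from a Lévy sheet with jumps bounded by $\delta$. All these variables are independent.

**Lemma 2.1.** *For all large $r$, we have $[Y_k^\delta]_r\le\delta r/\log r$.*

*Proof.* Since $|k|\le1$, the Lévy-Khintchine formula gives

$$\log E\exp(\pm\lambda Y_k^\delta(t))\le C(\lambda+\lambda^2e^{\delta\lambda})\quad\text{for }\lambda>0,$$

uniformly in $t$. For $\lambda=(\log r)/(2\delta)$, the right-hand side is $o(r)$. The inequality $|x|^r\le(r/(e\lambda))^r(e^{\lambda x}+e^{-\lambda x})$ then yields

$$\sup_t\,[Y_k^\delta(t)]_r\le\big(2/e+o(1)\big)\,\delta r/\log r.$$

For $r\ge p$, Minkowski's integral inequality completes the proof. □

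### 2.2. Proof of Theorem 1.3

The first lemma shows that high moments of a compound Poisson sum are carried by $o(r)$ terms.

**Lemma 2.2.** *Let $A$ be the sum of a Poisson number $N$ of positive i.i.d. variables with moments of all orders. For each $0<c\le1$, we have $E[c^NA^r]\ge e^{-o(r)}EA^r$ as $r\to\infty$.*

*Proof.* Let $S_j$ be the sum of the first $j$ terms, let $\theta=EN$, and put $i=\lceil2r/\log r\rceil$. For $j\ge i$, the mean $S_j/j$ is an average of means of $i$ terms. By convexity,

$$ES_j^r\le(j/i)^rES_i^r\le e^{r(j-i)/i}ES_i^r.$$

Also $P(N=j)\le(\theta/i)^{j-i}P(N=i)$. For large $r$ we have $\theta e^{r/i}/i\le\theta\sqrt r/i\le\frac12$. Summing over $j>i$ gives $E[A^r;N>i]\le E[A^r;N=i]$. Therefore

$$EA^r\le2E[A^r;N\le i]\le2c^{-i}E[c^NA^r],$$

and $i=o(r)$. □

**Proposition 2.1.** *Assume that $\nu\ne0$ and that $X(1)$ has moments of all orders. For any two kernels $k$ and $\tilde k$,*

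$$\limsup_{r\to\infty}\,[Y_{\tilde k}]_r/[Y_k]_r\ge\kappa_{\tilde k}/\kappa_k.$$

*If $\nu$ is symmetric, the ratio converges to $\kappa_{\tilde k}/\kappa_k$.*

*Proof.* Fix $y_0>0$ with $\nu(|y|>y_0)>0$, and use (2.2) with $\delta<y_0$. Let $A_+$ and $A_-$ be the sums of the $|J_i|$ over the positive and the negative $J_i$. They are independent. Put $A=A_++A_-$ and $a_r=\max\{[A_+]_r,[A_-]_r\}$.

*Step 1: upper bound.* One of $A_\pm$ is at least $y_0\Pi$, where $\Pi$ is Poisson with positive mean. For $j=\lceil r/\log r\rceil$ we have $P(\Pi=j)^{1/r}\to1/e$. Hence, for large $r$,

$$a_r\ge y_0r/(3\log r).\tag{2.3}$$

With $\eta=3\delta/y_0$, Lemma 2.1 gives $[Y_k^\delta]_r\le\eta a_r$, and so

$$[Y_k]_r\le\kappa_k[A]_r+\eta a_r.\tag{2.4}$$

*Step 2: lower bound.* Let $0<\varepsilon<\kappa_k$. By separability, there are a vector $h$ with $\|h\|>\kappa_k-\varepsilon/2$ and a set $G\subset S$ of measure $c>0$ on which $\|k(u)-h\|<\varepsilon/2$. If all the $J_i$ are positive and all the $U_i$ lie in $G$, then $\|\sum J_ik(U_i)\|\ge(\kappa_k-\varepsilon)A_+$. Writing $N_+$ for the number of positive $J_i$, we get

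$$E\Big\|\sum_iJ_ik(U_i)\Big\|^r\ge(\kappa_k-\varepsilon)^re^{-\theta}E[c^{N_+}A_+^r].$$

The same holds for $A_-$. Since $\varepsilon$ is arbitrary, Lemma 2.2 implies

$$[Y_k]_r\ge(\kappa_k-\eta-o(1))\,a_r.\tag{2.5}$$

*Step 3: comparison of $[A]_r$ with $a_r$.* We claim that

$$[A]_r\le(1+o(1))\,a_r\tag{2.6}$$

along a sequence of integers, and along all $r$ if $\nu$ is symmetric. In the symmetric case $EA_+^r\ge E[2^{-N}A^r]$, and Lemma 2.2 applies.

In general, put $w_n=a_n/(n!)^{1/n}$ and $\ell_n=\log(n+2)$. By (2.3), $w_n\ell_n^2\to\infty$. So there are infinitely many $n$ such that $w_j\ell_j^2\le w_n\ell_n^2$ for $1\le j\le n$. Treating $j\le n/\log n$ and $j>n/\log n$ separately, we see that $\max_{1\le j\le n}j\log(\ell_n/\ell_j)=o(n)$. For these $n$, we therefore have $EA_\pm^j/j!\le e^{o(n)}w_n^j$ uniformly in $0\le j\le n$. Consequently

$$\frac{EA^n}{n!}=\sum_{j=0}^n\frac{EA_+^j}{j!}\,\frac{EA_-^{n-j}}{(n-j)!}\le e^{o(n)}w_n^n,$$

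which is (2.6).

By (2.4)–(2.6), the upper limit of $[Y_{\tilde k}]_r/[Y_k]_r$ is at least $(\kappa_{\tilde k}-\eta)/(\kappa_k+\eta)$. Now let $\delta\downarrow0$. If $\nu$ is symmetric, the same bound holds for the lower limit, and exchanging the kernels gives convergence. □

*Proof of Theorem 1.3.* By (2.1), $\kappa_{k_M}^2=4^{-d}$ and $\kappa_{k_*}^2=3^{-d}$. Apply Proposition 2.1 with $2r$ in place of $r$. □

### 2.3. The critical moment

From now on we take $\delta=1$ in (2.2), and put

$$M(z)=\int_{|y|>1}|y|^z\,\nu(dy),\qquad q=\sup\{z\ge0:M(z)<\infty\}.$$

For $z>0$, $M(z)$ is finite if and only if $E|X(1)|^z$ is finite (Theorem 25.3 in [12]). We need Landau's theorem on Laplace transforms of positive measures (Ch. II, §5 in [14]), in the following form.

**Fact 2.1.** *If $0<q<\infty$, then $M$ is analytic for $\operatorname{Re}z<q$, and has no analytic continuation to a neighborhood of $q$.*

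Suppose that $0<q<\infty$. Set $\tau=1$ if $q>1$, and $\tau=q/2$ otherwise.

**Lemma 2.3.** *The function*

$$R_k(z)=E\Big[\|Y_k\|^z-\sum_{i=1}^N\|J_ik(U_i)\|^z\Big]$$

*is well defined and analytic on the strip $\tau<\operatorname{Re}z<q+\tau$.*

*Proof.* Let $z$ range over a compact subset of the strip, with $x=\operatorname{Re}z\le x_1<q+\tau$. Let $h_0,\dots,h_n$ be vectors, $n\ge1$, and let $a\ge b$ be their two largest norms. We claim that

$$\Big|\,\big\|\textstyle\sum h_i\big\|^z-\sum\|h_i\|^z\Big|\le C(n+1)^{x+2}a^{x-\tau}b^\tau.\tag{2.7}$$

If $nb\le a/2$, then $\|\sum h_i\|$ is within $nb$ of $a$, and the left-hand side is at most $Ca^{x-1}nb+nb^x$. This suffices, because $\tau\le\min(1,x)$. If $nb>a/2$, the left-hand side is at most $2(n+1)^{x+1}a^x$, and $a^\tau\le(2nb)^\tau$. This proves (2.7).

Apply (2.7) to the terms of (2.2). With $\zeta_0=1+\|Y_k^1\|$ and $\zeta_i=|J_i|$, the variable defining $R_k(z)$ is bounded in modulus by

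$$\zeta_0^{x_1}+C(N+1)^{x_1+2}\sum_{i\ne j}\zeta_i^{x_1-\tau}\zeta_j^\tau.\tag{2.8}$$

This is integrable, by independence and Lemma 2.1, since $x_1-\tau<q$ and $\tau<q$. Analyticity follows by dominated convergence. □

For two kernels $k$ and $\tilde k$, define

$$D(z)=\int_S\big\{\|\tilde k(u)\|^z-\|k(u)\|^z\big\}du.$$

**Lemma 2.4.** *Suppose that $\|Y_k\|\stackrel{\rm law}{=}\|Y_{\tilde k}\|$ and $0<q<\infty$. Then*

$$D(z)M(z)=R_k(z)-R_{\tilde k}(z)\quad\text{for }\tau<z<q.\tag{2.9}$$

*Moreover, $D(q)=0$. If $D'(q)\ne0$, then $R_k(q)\ne R_{\tilde k}(q)$.*

*Proof.* For $\tau<z<q$ we have $E\|Y_k\|^z=R_k(z)+M(z)\int\|k(u)\|^zdu$, which gives (2.9). If either of the other two assertions failed, $(R_k-R_{\tilde k})/D$ would continue $M$ analytically to a neighborhood of $q$. This contradicts Fact 2.1. □

**Proposition 2.2.** *If $\kappa_{\tilde k}>\kappa_k$, there is a finite $q_0\ge2$, depending only on the kernels, such that $\|Y_k\|\stackrel{\rm law}{=}\|Y_{\tilde k}\|$ and $E|X(1)|^{q_0}<\infty$ together imply $\nu=0$.*

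*Proof.* Since $(\int\|k(u)\|^zdu)^{1/z}\to\kappa_k$, and likewise for $\tilde k$, we can choose $q_0\ge2$ with $D>0$ on $[q_0,\infty)$. By assumption $q\ge q_0$, so Lemma 2.4 forces $q=\infty$. Proposition 2.1 then gives $\nu=0$. □

### 2.4. Proof of Theorems 1.1 and 1.2

In this section $k=k_M$ and $\tilde k=k_*$, both in $L^2(d\mathbf t)$. We write $U$ for a uniform variable on $S$, independent of $\mathbf X$.

**Lemma 2.5.** *The zeros of $D$ in $[0,\infty)$ are $0$, $2$ and $4$, and they are simple.*

*Proof.* By (2.1), $D=b^d-a^d$, where $a(z)=\int_0^1v^{z/2}$ and $b(z)=\int_0^1(\frac13-v)^{z/2}$ are positive. So it is enough to treat $d=1$. In that case $D(z)=\int x^{z/2}\phi(x)\,dx$, where $\phi$ is the density of $\frac13-v(U)$ minus that of $v(U)$:

$$\phi(x)=\frac{2\cdot\mathbf 1\{\frac1{12}<x<\frac13\}}{\sqrt{4x-1/3}}-\frac{2\cdot\mathbf 1\{0<x<\frac14\}}{\sqrt{1-4x}}.$$

Since $\int v=\frac16$, we have $\int(\frac13-v)^j=\int v^j$ for $j=0,1,2$. Hence $D(0)=D(2)=D(4)=0$, and $\phi$ is orthogonal to quadratic polynomials.

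On $(0,\frac13)$, the function $\phi$ has almost everywhere the sign of $\pi_3(x)=(x-\frac1{12})(x-\frac16)(x-\frac14)$. Let $\chi(x)$ be either $x^s$ with $s>0$, $s\ne1,2$, or $x^j\log x$ with $j\in\{0,1,2\}$. In each case $\chi'''$ has a constant nonzero sign on $(0,\infty)$. Let $P$ be the quadratic interpolating $\chi$ at the roots of $\pi_3$. Then $\chi(x)-P(x)=\frac16\chi'''(\xi_x)\pi_3(x)$ for some $\xi_x>0$. Therefore $\int\chi\phi=\int(\chi-P)\phi\ne0$. This shows that $D(2s)\ne0$ and $D'(2j)\ne0$. □

The zero at the origin requires a separate argument, for which we must control cancellation between large jumps.

**Lemma 2.6.** *Let $\beta=1/(4d)$. For $k\in\{k_M,k_*\}$, we have $\sup_{h\in L^2}E\|k(U)+h\|^{-\beta}<\infty$.*

*Proof.* Project onto the first KL eigenfunction, which is $\prod\sqrt2\cos\pi t_i$ for $k_M$ and $\prod\sqrt2\sin\pi t_i$ for $k_*$. The projection of $k(u)$ is a nonzero multiple of $\prod_{i\le d}\varphi(u_i)$, where $\varphi(x)$ is $\sin\pi x$ or $\cos\pi x$, respectively. Let $\Pi_j$ be the product of the first $j$ factors, evaluated at $U$.

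We have $\sup_aP(|\Pi_1-a|\le x)\le C\sqrt x$. Conditioning on $\Pi_{j-1}$ gives

$$P(|\Pi_j-a|\le x)\le P(|\Pi_{j-1}|\le x^{1-1/j})+Cx^{1/(2j)}.$$

By induction, $\sup_aP(|\Pi_d-a|\le x)\le C_dx^{1/(2d)}$, and the lemma follows. □

**Lemma 2.7.** *If $Q_M\stackrel{\rm law}{=}Q_*$, then $q>0$.*

*Proof.* We may assume that $\theta>0$. Let $J^*=\max_i|J_i|$, with $J^*=0$ if $N=0$. On $\{N\ge1\}$, let $I$ be the first index attaining this maximum, and put $T=\log J^*$. Given $N$ and the $J_i$, the point $U_I$ is uniform. Let $k$ denote either kernel. Mecke's formula (Theorem 4.1 in [8]) gives, for measurable $G\ge0$,

$$E\big[G(J_I,U_I,Y_k-J_Ik(U_I));N\ge1\big]\le\int_{|y|>1}E\big[G(y,U,Y_k);J^*\le|y|\big]\,\nu(dy).\tag{2.10}$$

For $|y|>1$, put $V_k(y)=\log\|k(U)+Y_k/y\|$. On $\{J^*\le|y|\}$ we have $e^{V_k(y)}\le1+\|Y_k^1\|+N$. Together with Lemma 2.6, this shows that

$$\sup_{|y|>1}E\big[e^{\beta|V_k(y)|};J^*\le|y|\big]<\infty.$$

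Also $V_k(y)\to\log\|k(U)\|$ almost surely as $|y|\to\infty$. By uniform integrability, the function

$$\chi_k(y)=E\big[\,|V_k(y)-\log\|k(U)\||\,;J^*\le|y|\big]$$

is bounded and tends to 0 as $|y|\to\infty$.

For $0<\varepsilon\le\beta/2$ and $L>0$, define

$$g(t)=\min\{e^{\varepsilon t},e^{\varepsilon(2L-t)}\},\qquad f(t)=\int_{-\infty}^tg,\qquad\Gamma_L=\int_{|y|>1}g(\log|y|)\,\nu(dy).$$

The function $f$ is bounded, $f(t)\le e^{\varepsilon t}/\varepsilon$, and $\Gamma_L<\infty$. Since $\log g$ is $\varepsilon$-Lipschitz,

$$|f(t+x)-f(t)-xg(t)|\le\varepsilon x^2e^{\varepsilon|x|}g(t)\le C\varepsilon e^{\beta|x|}g(t).$$

On $\{N\ge1\}$, apply this with $t=T$ and $x=\log\|Y_k\|-T$, and use (2.10). On $\{N=0\}$, use $f(\log\|Y_k\|)\le\|Y_k^1\|^\varepsilon/\varepsilon$. We obtain

$$Ef(\log\|Y_k\|)=E[f(T);N\ge1]+E[g(T);N\ge1]\,E\log\|k(U)\|+\mathcal E_k,$$

where

$$|\mathcal E_k|\le C_\varepsilon+C_0\varepsilon\Gamma_L+\int_{|y|>1}g(\log|y|)\chi_k(y)\,\nu(dy).$$

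Here $C_\varepsilon$ does not depend on $L$, and $C_0$ depends on neither $L$ nor $\varepsilon$.

By hypothesis, $Ef(\log\|Y_k\|)$ is the same for both kernels. The two values of $E\log\|k(U)\|$ differ by $D'(0)$, which is nonzero by Lemma 2.5. The event $\{N=1\}$ shows that $E[g(T);N\ge1]\ge e^{-\theta}\Gamma_L$. With $c=e^{-\theta}|D'(0)|$, subtraction gives

$$c\,\Gamma_L\le2C_\varepsilon+2C_0\varepsilon\Gamma_L+\int_{|y|>1}g(\log|y|)\,(\chi_{k_M}+\chi_{k_*})(y)\,\nu(dy).\tag{2.11}$$

Fix $\varepsilon$ with $2C_0\varepsilon\le c/3$. Fix $y_1$ with $\chi_{k_M}+\chi_{k_*}\le c/3$ for $|y|>y_1$. The part of the integral over $1<|y|\le y_1$ is bounded independently of $L$. So (2.11) gives $\sup_L\Gamma_L<\infty$, and monotone convergence yields $M(\varepsilon)<\infty$. □

It remains to examine the zeros 2 and 4. For a kernel in an $L^2$ space, put $\bar k=\int k(u)\,du$ and $C_k=\int k(u)\otimes k(u)\,du$. The latter is the covariance operator of $Y_k$ when $\mathbf X=\mathbf W$. Let $c_j$ be the cumulants of $X(1)$. When they are finite, the joint cumulant of $Y_k(t_1),\dots,Y_k(t_j)$ is $c_j\int\prod_ik(u,t_i)\,du$. Hence

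$$E\|Y_k\|^2=c_2\operatorname{tr}C_k+c_1^2\|\bar k\|^2,\tag{2.12}$$

$$E\|Y_k\|^4=c_4\int\|k(u)\|^4du+c_2^2\big\{(\operatorname{tr}C_k)^2+2\operatorname{tr}C_k^2\big\}+c_1P_k(c_1,c_2,c_3),\tag{2.13}$$

for some polynomial $P_k$. The operators $C_{k_M}$ and $C_{k_*}$ have the same eigenvalues. Moreover, $\bar k_*=0$, $\|\bar k_M\|^2=12^{-d}$, and $\int\|k_M\|^4=\int\|k_*\|^4$ by Lemma 2.5.

**Lemma 2.8.** *Let $1<q<\infty$ and $m=EX(1)$. Then $R_{k_M}(2)-R_{k_*}(2)=12^{-d}m^2$. If $q>3$ and $m=0$, then $R_{k_M}(4)=R_{k_*}(4)$.*

*Proof.* Delete the jumps with $|J_i|>L$, and denote the resulting quantities by a superscript $L$. The bound (2.8) still applies, so $R_k^L(z)\to R_k(z)$ on the strip as $L\to\infty$. The truncated sheet has moments of all orders, and

$$R_k^L(z)=E\|Y_k^L\|^z-M^L(z)\int\|k(u)\|^zdu.$$

By (2.12) and $D(2)=0$, the difference at $z=2$ is $12^{-d}(c_1^L)^2$. By (2.13) and $D(4)=0$, the difference at $z=4$ is

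$$c_1^L\,(P_{k_M}-P_{k_*})(c_1^L,c_2^L,c_3^L).$$

Now $c_1^L\to m$, and $c_2^L$, $c_3^L$ remain bounded if $q>3$. □

*Proof of Theorems 1.1 and 1.2.* Sufficiency was recalled in Section 1. Suppose that $Q_M\stackrel{\rm law}{=}Q_*$. By Lemmas 2.7, 2.4 and 2.5, $q\in\{2,4,\infty\}$.

If $q=4$, then (2.9) at $z=2$ and Lemma 2.8 give $m=0$. Hence $R_{k_M}(4)=R_{k_*}(4)$. Since $D'(4)\ne0$, this contradicts Lemma 2.4.

If $q=2$, then Lemmas 2.4 and 2.8 give $m\ne0$. Moreover, (2.9) shows that $M(z)\to\infty$ as $z\uparrow2$. So $X(1)$ has a nonzero mean and an infinite variance, which our hypotheses exclude.

Thus $q=\infty$. Theorem 1.3 now forces $\nu=0$, and (2.12) gives $m=0$. Therefore $\mathbf X$ is a multiple of $\mathbf W$. □

### 2.5. Proof of Theorems 1.4 and 1.5

*Proof of Theorem 1.4.* Let $F^{-1}$ be the quantile function of $F$. The left-hand side of (1.4) is $\|Y_k\|^2$ for the kernel $k(u)=k_M(F^{-1}(u))$ in $L^2(dt)$. The right-hand side is $\|Y_{\tilde k}\|^2$ for $\tilde k=k_*$ in $L^2(dF)$.

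We have $\langle k(u),k(u')\rangle=K_B(F^{-1}(u),F^{-1}(u'))$, where $K_B$ is the covariance of $B$. It follows that $C_k$ has the same nonzero eigenvalues as the operator with kernel $K_B$ on $L^2(dF)$, which is $C_{\tilde k}$. This proves (1.4) for $X=W$.

Since $\|k(u)\|^2=v(F^{-1}(u))$, the denominator of $\rho(F)$ is $\kappa_k^2$. For $0<u<1$,

$$\|\tilde k(u)\|^2=\int_{(0,1)}(1-t)^2dF(t)+\int_{(0,u)}(2t-1)\,dF(t).$$

This function is nonincreasing up to $\frac12$ and nondecreasing afterwards. Its essential supremum is therefore the larger of its limits at 0 and 1, which is the numerator of $\rho(F)$. Hence $\rho(F)=\kappa_{\tilde k}^2/\kappa_k^2$, and (i) follows from Proposition 2.1.

For (ii), Proposition 2.2 gives $\nu=0$. The mean of $\tilde k$ is 0, whereas $\bar k=F-\int_0^1F(t)\,dt\ne0$. So (2.12) gives $EX(1)=0$.

For (iii), the denominator of $\rho(F)$ is at most $\frac14$, and its numerator is at least

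$$\tfrac12\int\{t^2+(1-t)^2\}\,dF=\tfrac14\Big\{1+\int(2t-1)^2dF\Big\}.$$

For the point mass at $\frac12$, the two sides of (1.4) are $\frac14(\xi+\xi')^2$ and $\frac14(\xi-\xi')^2$, where $\xi=X(\frac12)$ and $\xi'=X(1)-X(\frac12)$. These have the same law when $X$ is symmetric. □

*Proof of Theorem 1.5.* In $L^p[0,1]$ we have

$$\|k_M(u)\|^p=u(1-u)^p+(1-u)u^p\le\frac{2p^p}{(p+1)^{p+1}}<\frac1{p+1},$$

because $(1+1/p)^p>2$. On the other hand, $\|k_*(u)\|^p=\{u^{p+1}+(1-u)^{p+1}\}/(p+1)$ has supremum $1/(p+1)$. By Proposition 2.2, with $q_p=q_0$, the identity (1.5) forces $\nu=0$. So we may take $X=W$, and it remains to exclude $p\ne2$.

By (1.1), $EB^2(t)=v(t)$ and $EW_0^2(t)=\frac13-v(t)$. Therefore

$$E\int_0^1|W_0|^p-E\int_0^1|B|^p=D(p)\,E|\omega_1|^p,$$

where $D$ is the function of Lemma 2.5 for $d=1$. This is nonzero unless $p\in\{2,4\}$.

For $p=4$ we compare second moments. A centered Gaussian process $Y$ with covariance $K$ satisfies

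$$E\Big(\int_0^1Y^4\Big)^2=\int_0^1\!\!\int_0^1\big\{9K(s,s)^2K(t,t)^2+72K(s,s)K(t,t)K(s,t)^2+24K(s,t)^4\big\}\,ds\,dt.$$

Put $g(x)=\sum_{j\ge1}(j\pi)^{-2}\cos(j\pi x)$. By (1.1), the covariances of $W_0$ and $B$ are $K_\epsilon(s,t)=g(s-t)+\epsilon g(s+t)$, with $\epsilon=1$ and $\epsilon=-1$ respectively. In both cases the integrand is even and 2-periodic in each variable. The integral is thus the mean of the integrand over $(\mathbb R/2\mathbb Z)^2$.

This mean is a polynomial in $\epsilon$. Its coefficients are nonnegative, because the Fourier coefficients of $g$ are. The coefficient of $\epsilon^3$ is at least 144 times the mean of $g(2s)g(2t)g(s-t)g(s+t)$. That mean is positive, in view of the frequency relation $2(2s)+(2t)=(s-t)+3(s+t)$. Hence $E(\int W_0^4)^2>E(\int B^4)^2$, and (1.5) fails for $p=4$ as well. □
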